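\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathcal{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\id}{\hat{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\tr}{tr}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\title{Quasi-factorization for Bases with Hypercontractive Overlaps\\
and the Worst-Case Cost of Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For two orthonormal bases, quasi-factorization of relative entropy is an uncertainty relation with a multiplicative constant and no additive error. Without quantum memory, it is known to hold with constant $1/(1-\epsilon)$ whenever the matrix of squared overlaps is a contraction from $L_{1+\epsilon}$ to $L_{1+1/\epsilon}$. We determine how much of this survives a quantum memory. For $\epsilon\leq 1/2$ and dimension $d$ a power of two, the best constant valid for all such pairs has order $1+\ln\ln d/\ln(1/\epsilon)$. More precisely, we find the optimal relation for this class at every value of the conditional entropy, up to absolute factors. For fixed $\epsilon$, keeping the constant bounded forces an additive error proportional to $\ln d$. The examples come from changing signs in the Walsh basis. They also yield two maximal abelian subalgebras of the hyperfinite $\mathrm{II}_1$ factor that have quasi-factorization but not its complete version. For arbitrary pairs of bases with quasi-factorization, we prove an analogous upper bound using max-relative entropies.
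\end{abstract}

\section{Introduction}
Entropic uncertainty relations are most useful when they remain true after conditioning on a quantum memory. The Maassen-Uffink relation \cite{MU} does so with no change in its constant \cite{BCCRR}. In this paper, we show that multiplicative uncertainty relations behave differently. Two bases may be almost as good as a mutually unbiased pair on every state of the measured system, and yet lose an unbounded factor once a memory is attached. We find the order of this loss for bases with hypercontractive overlaps.

Let $A$ be a system of dimension $d\geq 2$ with orthonormal bases $\{\ket{x_S}\}$ and $\{\ket{y_T}\}$, and let $B$ be a finite-dimensional memory. Let $\E_S$ and $\E_T$ be the pinchings of $A$ in these bases, and let $\E(\rho)=\id/d\otimes\rho^B$. For a density $\rho$ on $A\otimes B$, we compare
\begin{equation}\label{eq:CR}
\begin{split}
C(\rho) &:= D(\rho\|\E_S(\rho))+D(\rho\|\E_T(\rho)) = H(X|B)+H(Y|B)-2H(A|B),\\
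R(\rho) &:= D(\rho\|\E(\rho)) = \ln d-H(A|B),
\end{split}
\end{equation}
where $X$ and $Y$ are the two measurement outcomes. Always $0\leq R(\rho)\leq 2\ln d$. The \emph{overlap matrix} of the pair is the doubly stochastic matrix $P_{xy}=|\langle x_S|y_T\rangle|^2$. In this notation, the relation of Berta, Christandl, Colbeck, Renes, and Renner \cite{BCCRR} reads
\begin{equation}\label{eq:berta}
R(\rho)\leq C(\rho)+\ln\big(d\max_{x,y}P_{xy}\big).
\end{equation}
For mutually unbiased bases the last term vanishes, and Equation \eqref{eq:berta} is a case of strong subadditivity for commuting squares \cite{Petz}. For other bases it says nothing when $R(\rho)$ is small. Quasi-factorization, which originates in classical work of Cesi \cite{Cesi} and is also called approximate tensorization, trades the additive term for a factor \cite{LaR,BCR}.

\begin{definition}[Quasi-factorization for Two Bases]
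A pair of bases has \emph{strong quasi-factorization} with constant $\alpha$ ($\alpha$-SQF) if $R(\rho)\leq\alpha C(\rho)$ for every density on $A$ alone. It has \emph{complete, strong quasi-factorization} ($\alpha$-CSQF) if the same holds for every finite-dimensional $B$ and every density on $A\otimes B$.
\end{definition}

Testing on a basis vector shows that $\alpha\geq 1$. LaRacuente \cite{LaR} proved that if $\zeta=1-d\min_{x,y}P_{xy}<1$, then CSQF holds with $\alpha=O(1+\ln d/\ln(1/\zeta))$. That paper asks for the best possible quasi-factorization constants, and how far the theory extends to infinite dimensions. The method of \cite{LaR}, developed further in \cite{GR,GJLL}, bounds $\alpha$ by a multiple of the number of alternating pinchings needed to approximate $\E$ in the completely positive order. It gives the same bound for two bases with or without a memory.

If only $\zeta$ is known, the factor $\ln d$ is necessary even without memory (Example \ref{ex:min}). One can do much better by using the whole overlap matrix. Throughout, $L_p$ norms on $\mathbb{C}^d$ refer to the uniform probability measure.

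\begin{definition}[Hypercontractive Overlaps]
For $0<\epsilon<1$, a pair of bases is \emph{$\epsilon$-hypercontractive} if $\|P\|_{1+\epsilon\to 1+1/\epsilon}\leq 1$.
\end{definition}

A theorem of Rotundo and Schwonnek \cite{RS}, recalled as Lemma \ref{lem:RS}, shows that such a pair has $1/(1-\epsilon)$-SQF in every dimension. The condition is stable under tensor products. For two classical random variables, it is equivalent to the corresponding entropy inequality by Brascamp-Lieb duality \cite{CCE}. Gao and Wang \cite{GW1} likewise derive SQF for two subalgebras with scalar intersection from hypercontractivity of their averaged conditional expectation, and in \cite{GW2} they obtain complete entropy contraction from conditional norm bounds. Rotundo and Schwonnek raise the problem of extending their relation to conditional entropies. An extension with the same constant would replace the bounds of \cite{LaR,GR,GJLL} by a dimension-free one for all hypercontractive pairs.

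Memory is known to matter in neighboring settings. It can strictly worsen entropy decay constants \cite{BGJ}, and it can destroy them for KMS-symmetric semigroups that are not GNS-symmetric \cite{LWW}. For a fixed number $L\geq 3$ of bases, maximally entangled inputs rule out the coefficient $L-1-o(1)$ considered in \cite{Haar}. For two bases, however, maximally entangled inputs have $R=C$, and SQF always implies CSQF with some finite constant \cite{GR}. We know of no earlier sequence of pairs of bases for which the two constants have an unbounded ratio.

\subsection{Primary Contributions}
We write $D(\cdot\|\cdot)$ for the Umegaki relative entropy and $H$ for the von Neumann entropy, both with natural logarithms. The max-relative entropy $D_{\max}(\rho\|\sigma)$ is the least $t$ such that $\rho\leq e^t\sigma$. It is at least $D(\rho\|\sigma)$. We write $\Phi\leq_{cp}\Psi$ when $\Psi-\Phi$ is completely positive. Operators and maps on $A$ act as the identity on $B$. We set $\tau=\id/d$ and $N=\log_2 d$, and $\Pi$ is the $d\times d$ matrix with all entries $1/d$.

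Our main contribution is the following example.

\begin{theorem}[Twisted Walsh Bases]\label{thm:block}
Let $0<\epsilon\leq 1/2$, and let $n\geq\epsilon^{-5}$ be an integer. There are an $\epsilon$-hypercontractive pair of real bases on $n^2$ qubits and a density $\rho$ with an $n$-dimensional memory such that
\[ C(\rho)\leq 34\ln(1/\epsilon) \quad\text{and}\quad R(\rho)\geq\ln n . \]
\end{theorem}

This pair and all its tensor powers have $1/(1-\epsilon)$-SQF, while its CSQF constant diverges with $n$. The first basis is the Walsh basis, and the second is its image under a diagonal matrix of signs. We choose the signs by the correlated sampling procedure of Kleinberg and Tardos \cite{KT} and Holenstein \cite{Hol}. Here the procedure serves as a padded random partition of the hypercube, a notion from metric embeddings \cite{Bar}.

Tensor powers of these examples are extremal at every scale. For $0\leq r\leq 2\ln d$, let
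\begin{equation}\label{eq:h}
h(r):=1+\log_{1/\epsilon}\frac{2N}{\max\{r,1\}} .
\end{equation}

\begin{theorem}[Optimal Uncertainty Relation for Hypercontractive Pairs]\label{thm:main}
Let $0<\epsilon\leq 1/2$.
\begin{enumerate}
\item For every $\epsilon$-hypercontractive pair in dimension $d$ and every density $\rho$ on $A\otimes B$,
\[ C(\rho)\geq\frac{R(\rho)}{8\,h(R(\rho))} . \]
\item If $d$ is a power of two and $0<r\leq 2\ln d$, there are an $\epsilon$-hypercontractive pair in dimension $d$, a memory $B$, and a density $\rho$ with
\[ R(\rho)=r \quad\text{and}\quad C(\rho)\leq\frac{90\,r}{h(r)} . \]
\end{enumerate}
\end{theorem}

Part 1 combines known tools: the iteration of \cite{LaR}, and the passage from hypercontractivity to uniform mixing due to Diaconis and Saloff-Coste \cite{DSC}. Gao, Junge, LaRacuente, and Li \cite[Theorem 1.4]{GJLL} obtain a doubly logarithmic bound for classical Markov semigroups in the same way. Part 2 shows that for hypercontractive pairs of bases, no other method can gain more than an absolute factor.

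\begin{cor}[Best Multiplicative and Additive Constants]\label{cor:const}
Let $0<\epsilon\leq 1/2$, and consider the class of all $\epsilon$-hypercontractive pairs on $N$ qubits.
\begin{enumerate}
\item The least $\alpha$ such that every pair in the class has $\alpha$-CSQF satisfies
\[ \tfrac{1}{90}\big(1+\log_{1/\epsilon}(2N)\big)\leq\alpha\leq 8\big(1+\log_{1/\epsilon}(2N)\big). \]
\item For any $\alpha\geq 1$, the least $c$ such that $R\leq\alpha C+c$ holds with memory throughout the class satisfies
\[ \lfloor\epsilon^{74\alpha}N\rfloor\leq c\leq\epsilon^{\lfloor\alpha\rfloor-1}N . \]
\end{enumerate}
\end{cor}

In particular, the relation of \cite{RS} becomes false when its entropies are conditioned on a quantum memory. For fixed $\epsilon$ the violation can be proportional to the number of qubits, and enlarging the multiplicative constant by a fixed factor does not repair it. In infinite dimensions, the loss is total.

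\begin{cor}[Infinite Dimensions]\label{cor:inf}
For each $0<\epsilon\leq 1/2$, the hyperfinite $\mathrm{II}_1$ factor contains two maximal abelian subalgebras with $1/(1-\epsilon)$-SQF for all normal states, for which no inequality $R\leq\alpha C+c$ with finite $\alpha$ and $c$ holds for all finite-dimensional memories.
\end{cor}

One may ask whether a pair with good SQF but without hypercontractive overlaps could lose more. We give a partial answer in terms of
\[ C_{\max}(\rho):=D_{\max}(\rho\|\E_S(\rho))+D_{\max}(\rho\|\E_T(\rho)) . \]

\begin{theorem}[Arbitrary Pairs of Bases]\label{thm:max}
If a pair of bases in dimension $d$ has $\alpha$-SQF, then every density $\rho$ on $A\otimes B$ with $R(\rho)>0$ satisfies
\[ R(\rho)\leq\Big(2+2\alpha\ln\frac{2\ln d}{R(\rho)}\Big)C_{\max}(\rho) . \]
\end{theorem}

The densities of Theorem \ref{thm:block} have $C_{\max}=C$. Among densities with this property and with $R\geq 1$, the order $\ln\ln d$ is therefore the largest that any pair with a bounded SQF constant can exhibit. We do not prove Theorem \ref{thm:max} with $C$ in place of $C_{\max}$.

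Section \ref{sec:upper} proves part 1 of Theorem \ref{thm:main} and Theorem \ref{thm:max}. Section \ref{sec:twist} proves Theorem \ref{thm:block}. Section \ref{sec:app} derives part 2 of Theorem \ref{thm:main} and the two Corollaries. Section \ref{sec:conc} lists open problems.

\section{Upper Bounds on Quasi-factorization Constants}\label{sec:upper}
We use two facts about conditional expectations, both found in \cite[Section III]{LaR}. The first is the chain rule, which for a density $\omega$ on $A$ gives
\begin{equation}\label{eq:chain}
C(\omega)=2D(\omega\|\tau)-D(\E_S(\omega)\|\tau)-D(\E_T(\omega)\|\tau).
\end{equation}
The second is that $D(\rho\|\E_S(\sigma))\leq D(\rho\|\E_S(\rho))+D(\rho\|\sigma)$ for all densities $\rho,\sigma$, and likewise for $\E_T$. By induction,
\begin{equation}\label{eq:iter}
D\big(\rho\,\|\,(\E_T\E_S)^j(\rho)\big)\leq j\,C(\rho)
\end{equation}
for every $j\geq 1$. We also use the Gibbs variational principle: for Hermitian $M$ and a density $\omega$ on $A$,
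\begin{equation}\label{eq:gibbs}
\tr(\omega M)\leq D(\omega\|\tau)+\ln\tr(\tau e^{M}),
\end{equation}
with equality when $\omega$ is proportional to $e^M$.

\subsection{Hypercontractive Overlaps without Memory}
From here on, $p=1+\epsilon$ and $p'=1+1/\epsilon$. These are conjugate exponents, and $p'/p=1/\epsilon$. The next Lemma is a case of \cite[Theorem 1]{RS}. We include its short proof, which uses the Golden-Thompson inequality as in \cite{FL,BSW}.

\begin{lemma}[Rotundo-Schwonnek]\label{lem:RS}
An $\epsilon$-hypercontractive pair has $1/(1-\epsilon)$-SQF.
\end{lemma}
\begin{proof}
By continuity, assume that the density $\omega$ on $A$ is invertible. Let $f=d\,\E_S(\omega)$ and $g=d\,\E_T(\omega)$, and identify each with its vector of eigenvalues in the corresponding basis. Both vectors have mean $1$. By the Golden-Thompson and H\"older inequalities,
\[ \tr\big(\tau e^{(\ln f+\ln g)/p}\big)\leq\frac1d\sum_{x,y}f_x^{1/p}P_{xy}\,g_y^{1/p}
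\leq\|f^{1/p}\|_p\,\|Pg^{1/p}\|_{p'}\leq 1 . \]
Equation \eqref{eq:gibbs} gives $D(\E_S(\omega)\|\tau)+D(\E_T(\omega)\|\tau)\leq pD(\omega\|\tau)$. Equation \eqref{eq:chain} then gives $C(\omega)\geq(1-\epsilon)R(\omega)$.
\end{proof}

\begin{rem}\label{rem:tensor}
Since $p\leq p'$, Minkowski's inequality implies that $\|P\otimes Q\|_{p\to p'}\leq\|P\|_{p\to p'}\|Q\|_{p\to p'}$ \cite{Bec}. Hence tensor products of $\epsilon$-hypercontractive pairs are $\epsilon$-hypercontractive. A mutually unbiased pair has $P=\Pi$, so it is $\epsilon$-hypercontractive for every $\epsilon$.
\end{rem}

To verify hypercontractivity, we will use a standard centering argument (compare \cite[Lemma 2.3]{GW1}).

\begin{lemma}[Centering]\label{lem:center}
If $P$ is doubly stochastic and $\|P-\Pi\|_{p\to p'}\leq\epsilon$, then $\|P\|_{p\to p'}\leq 1$.
\end{lemma}
\begin{proof}
The convexity inequality of Ricard and Xu \cite{RX} states that $\|f\|_q^2\geq\|\Pi f\|_q^2+(q-1)\|f-\Pi f\|_q^2$ for $1<q\leq 2$, and that the reverse holds for $2\leq q<\infty$. Write $f=a+f_0$, where $a$ is constant and $f_0$ has mean zero. Then $Pf=a+(P-\Pi)f_0$, and the second term has mean zero. Hence
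\[ \|Pf\|_{p'}^2\leq|a|^2+\epsilon^{-1}\|(P-\Pi)f_0\|_{p'}^2\leq|a|^2+\epsilon\|f_0\|_p^2\leq\|f\|_p^2 . \qedhere \]
\end{proof}

\subsection{Hypercontractive Overlaps with Memory}
For small relative entropies we need the following multiplicative comparison, which refines those in \cite{LaR,GR}.

\begin{lemma}[{\cite[Lemma 2.4]{GJLL}}]\label{lem:GJLL}
Let $\E$ be a conditional expectation and $\Psi$ a unital channel such that $\Psi\E=\E\Psi=\E$ and $0.9\,\E\leq_{cp}\Psi\leq_{cp}1.1\,\E$. Then $D(\rho\|\E(\rho))\leq 2D(\rho\|\Psi(\rho))$ for every density $\rho$.
\end{lemma}

\begin{prop}\label{prop:upper}
Let $0<\epsilon\leq 1/2$, and let the pair be $\epsilon$-hypercontractive. For every integer $k\geq 0$ and every density $\rho$ on $A\otimes B$,
\begin{equation}\label{eq:weak}
R(\rho)\leq(k+1)C(\rho)+\epsilon^k\ln d .
\end{equation}
If $\epsilon^kN\leq 1$, then also $R(\rho)\leq(2k+6)C(\rho)$.
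\end{prop}
\begin{proof}
Let $K_j$ stand for any product of $j$ factors, each equal to $P$ or its transpose $P^{\mathsf T}$. By duality, $P^{\mathsf T}$ is also a contraction from $L_p$ to $L_{p'}$. Riesz-Thorin interpolation with $\|K_1\|_{\infty\to\infty}=1$ gives $\|K_1\|_{q\to q/\epsilon}\leq 1$ for all $q\geq p$. Thus $\|K_k\|_{2\to 2/\epsilon^k}\leq 1$. Since $\|f\|_\infty\leq d^{1/q}\|f\|_q$, and by duality again,
\[ \|K_k\|_{2\to\infty}\leq d^{\epsilon^k/2} \quad\text{and}\quad \|K_k\|_{1\to 2}\leq d^{\epsilon^k/2}. \]
For real $f$ with mean zero, $\|1+tf\|_q^2=1+(q-1)t^2\|f\|_2^2+O(t^3)$. Expanding the hypercontractive inequality in this way yields $\|K_1-\Pi\|_{2\to2}\leq\epsilon$. Because $K_1\Pi=\Pi K_1=\Pi$, it follows that $\|K_5-\Pi\|_{2\to 2}\leq\epsilon^5$. Splitting $k$ factors from each end of a product, we obtain
\begin{equation}\label{eq:kernel}
\|K_{2k+1}\|_{1\to\infty}\leq d^{\epsilon^k} \quad\text{and}\quad \|K_{2k+5}-\Pi\|_{1\to\infty}\leq\epsilon^5d^{\epsilon^k}.
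\end{equation}
The $1\to\infty$ norm of a matrix is $d$ times the largest modulus of an entry.

With $K=P^{\mathsf T}(PP^{\mathsf T})^{j-1}$, a product of $2j-1$ factors,
\[ (\E_T\E_S)^j(\rho)=\sum_{x,y}K_{yx}\,\ketbra{y_T}\otimes\bra{x_S}\rho\ket{x_S}. \]
The map $\E$ has the same form with $\Pi$ in place of $K$. Entrywise inequalities between such matrices imply cp-order inequalities between the maps.

The first bound in Equation \eqref{eq:kernel} thus gives $(\E_T\E_S)^{k+1}(\rho)\leq d^{\epsilon^k}\E(\rho)$. Equation \eqref{eq:weak} follows from Equation \eqref{eq:iter} and operator monotonicity of the logarithm. If $\epsilon^kN\leq1$, then $\epsilon^5d^{\epsilon^k}\leq 1/16$. Lemma \ref{lem:GJLL} then applies to $\Psi=(\E_T\E_S)^{k+3}$, and Equation \eqref{eq:iter} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Let $r=R(\rho)$. If $r\leq 1$, take $k=\lceil\log_{1/\epsilon}N\rceil$ in the second claim of Proposition \ref{prop:upper}. Then $2k+6\leq 8+2\log_{1/\epsilon}N\leq 8h(r)$. If $r>1$, take $k=\lceil\log_{1/\epsilon}(2N/r)\rceil\leq h(r)$. Then $\epsilon^k\ln d\leq r/2$, so Equation \eqref{eq:weak} gives $r\leq 2(k+1)C(\rho)\leq 4h(r)C(\rho)$.
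\end{proof}

\subsection{Arbitrary Pairs of Bases}
Without a norm bound on $P$, we instead apply SQF to powers of the operators left on $A$ when the memory is projected onto a vector.

\begin{proof}[Proof of Theorem \ref{thm:max}]
Let $\eta=1-1/(2\alpha)$. By Equation \eqref{eq:chain}, $\alpha$-SQF says that
\begin{equation}\label{eq:eta}
\tfrac12\big(D(\E_S(\omega)\|\tau)+D(\E_T(\omega)\|\tau)\big)\leq\eta D(\omega\|\tau)
\end{equation}
for all densities $\omega$ on $A$. Let $l_S$ and $l_T$ be the two terms of $C_{\max}(\rho)$, and let $l$ be their average. For a positive matrix $F$ on $A$, write $\|F\|_q=\tr(\tau F^q)^{1/q}$.

Fix a vector $\ket b$ in $B$, and let $F=d\,\bra b\rho\ket b$. Then $F\leq e^{l_S}\E_S(F)$ and $F\leq e^{l_T}\E_T(F)$. We claim that
\begin{equation}\label{eq:step}
\|F\|_{s/\eta}\leq e^{l}\|F\|_s \quad\text{for all } s\geq 1.
\end{equation}
Adding a positive multiple of $\id$ to $F$ preserves both order inequalities, so we may assume that $F$ is invertible. Let $q=s/\eta$ and $\omega=F^q/\tr(F^q)$. By operator monotonicity and Equation \eqref{eq:gibbs},
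\[ \tr(\omega\ln F)\leq l_S+\tr\big(\E_S(\omega)\ln\E_S(F)\big)\leq l_S+\frac1sD(\E_S(\omega)\|\tau)+\ln\|\E_S(F)\|_s . \]
Pinching does not increase $\|\cdot\|_s$. Averaging with the same inequality for $T$ and using Equation \eqref{eq:eta},
\[ \tr(\omega\ln F)-\frac1qD(\omega\|\tau)\leq l+\ln\|F\|_s . \]
The left side is $\ln\|F\|_q$ by the equality case of Equation \eqref{eq:gibbs}. This proves Equation \eqref{eq:step}.

Applying it $k$ times starting from $s=1$, we find that $\|F\|_\infty\leq\gamma\|F\|_1=\gamma\bra b\rho^B\ket b$, where $\gamma=e^{kl}d^{\eta^k}$. Since $\ket b$ was arbitrary, $\bra a\rho\ket a\leq\gamma\rho^B/d$ for every unit vector $\ket a$ in $A$. Both $\E_S(\rho)$ and $\E_T(\rho)$ are direct sums of such blocks, so both are at most $\gamma\E(\rho)$. As $\min\{l_S,l_T\}\leq l$, we conclude that $\rho\leq e^l\gamma\E(\rho)$. Hence
\[ R(\rho)\leq\frac{k+1}{2}C_{\max}(\rho)+\eta^k\ln d . \]
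For $k=\lceil 2\alpha\ln(2\ln d/R(\rho))\rceil$, the last term is at most $R(\rho)/2$, and the Theorem follows.
\end{proof}

\section{Twisting the Walsh Basis}\label{sec:twist}
In this Section we prove Theorem \ref{thm:block}. We write $|u|$ for the Hamming weight of $u\in\FF_2^n$ and $e_1,\dots,e_n$ for the standard unit vectors.

We need a sign function on the hypercube with two competing properties. Its correlations should decay exponentially with distance, which will make the overlaps hypercontractive. It should also take a single value on all $n$ neighbors of a point with probability bounded below independently of $n$. An $n$-dimensional memory will be able to exploit such points.

\subsection{Signs from Correlated Sampling}
\begin{lemma}[Padded Signs]\label{lem:signs}
For $n\geq 1$ and $0<\theta<1/2$, there is a random function $g:\FF_2^n\to\{\pm1\}$ such that for all $s,u\in\FF_2^n$:
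\begin{enumerate}
\item $\EE\,g(s)=0$;
\item $\kappa(u):=\EE\,g(s)g(s+u)$ does not depend on $s$, and $0\leq\kappa(u)\leq(2\sqrt\theta)^{|u|}$;
\item $g(s+e_1)=\dots=g(s+e_n)$ with probability at least $\theta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu(z)=\theta^{|z|}(1-\theta)^{n-|z|}$, a probability distribution on $\FF_2^n$. Following \cite{KT,Hol}, draw independent uniform points $(z_j,t_j)_{j\geq1}$ from $\FF_2^n\times[0,1]$, and give each $s$ the label
\[ L(s)=\min\{j: t_j\leq\mu(z_j+s)\}. \]
The labels are almost surely finite. Let $(\xi_j)_{j\geq 1}$ be uniform signs, independent of each other and of the points, and set $g(s)=\xi_{L(s)}$. Property 1 is immediate.

Given a non-empty set $V\subseteq\FF_2^n$, consider the first $j$ with $t_j\leq\max_{s\in V}\mu(z_j+s)$. This index is the least label on $V$, and $(z_j,t_j)$ is uniform subject to that inequality. The labels on $V$ all agree exactly when $t_j\leq\min_{s\in V}\mu(z_j+s)$. Therefore
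\begin{equation}\label{eq:minmax}
\Pr(L\text{ is constant on }V)=\frac{\sum_z\min_{s\in V}\mu(z+s)}{\sum_z\max_{s\in V}\mu(z+s)} .
\end{equation}

For $V=\{s,s+u\}$, this probability equals $\EE\,g(s)g(s+u)$ and is unchanged by translating $V$. The denominator is at least $1$, and the numerator is at most
\[ \sum_z\sqrt{\mu(z)\mu(z+u)}=\big(2\sqrt{\theta(1-\theta)}\big)^{|u|}. \]
This proves property 2. Flipping one bit changes $\mu$ by a factor between $\theta$ and $1/\theta$. For $V=\{s+e_1,\dots,s+e_n\}$, the numerator in Equation \eqref{eq:minmax} is therefore at least $\theta$, and the denominator is at most $1/\theta$. This proves property 3.
\end{proof}

\subsection{The Overlap Matrix}
Fix $0<\epsilon\leq1/2$ and an integer $n\geq\epsilon^{-5}$. Note that $n\geq32$ and $\epsilon n\geq16$. Let
\[ d=2^{n^2},\qquad \ell=n^2-n,\qquad \Gamma=\FF_2^n\times\FF_2^\ell . \]
The system $A$ has computational basis $\{\ket z:z\in\Gamma\}$, and we regard $e_1,\dots,e_n$ as elements of $\Gamma$ with second component zero. For $g:\Gamma\to\{\pm1\}$, let $G=\sum_zg(z)\ketbra z$, and define
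\begin{equation}\label{eq:bases}
\ket{x_S}=\frac1{\sqrt d}\sum_{z\in\Gamma}(-1)^{x\cdot z}\ket z,\qquad \ket{x_T}=G\ket{x_S}\qquad(x\in\Gamma).
\end{equation}
Call $z\in\Gamma$ \emph{padded} if $g(z+e_1)=\dots=g(z+e_n)$, and let $\beta$ be the fraction of points that are padded.

\begin{prop}\label{prop:overlap}
There is a function $g$ for which $\beta\geq\epsilon^{17}$ and the pair in Equation \eqref{eq:bases} is $\epsilon$-hypercontractive.
\end{prop}
\begin{proof}
Lemma \ref{lem:signs} controls the overlap matrix on average. The extra $\ell$ qubits hold enough independent copies of the signs to bring the actual matrix close to its average. Let $\theta=\epsilon^4/16$, take independent copies $(g_w)_{w\in\FF_2^\ell}$ of the function in Lemma \ref{lem:signs}, and set $g(s,w)=g_w(s)$. Define
\[ \hat g(x)=\frac1d\sum_zg(z)(-1)^{x\cdot z},\qquad a(v)=\frac1d\sum_zg(z)g(z+v). \]
Then $P_{xy}=\hat g(x+y)^2$. This is a convolution matrix, and its eigenvalue on the character $x\mapsto(-1)^{x\cdot v}$ is $\sum_x\hat g(x)^2(-1)^{x\cdot v}=a(v)$.

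First, we estimate the average $\bar P=\EE P$. Its eigenvalue at $v=(u,w)$ is $\kappa(u)$ if $w=0$, and zero otherwise. Let $W$ be the noise operator with eigenvalues $\epsilon^{|v|/2}$. The Bonami-Beckner inequality \cite{Bon,Bec} states that $\|W\|_{p\to2}\leq1$ and $\|W\|_{2\to p'}\leq1$. We may write $\bar P-\Pi=WMW$, where $M$ has eigenvalue $\kappa(u)\epsilon^{-|u|}$ at $v=(u,0)$ for $u\neq0$, and zero elsewhere. Since $2\sqrt\theta=\epsilon^2/2$, these eigenvalues lie in $[0,\epsilon/2]$. Hence
\begin{equation}\label{eq:mean}
\|\bar P-\Pi\|_{p\to p'}\leq\epsilon/2 .
\end{equation}

Next, we fix a typical realization. Each of $\beta$, $\hat g(x)$, and $a(u,0)$ is an average of $2^\ell$ independent variables in $[-1,1]$, one for each copy. For $w\neq0$, $a(u,w)$ is the average over $w'$ of $2^{-n}\sum_sg_{w'}(s)g_{w'+w}(s+u)$. The terms for $w'$ and $w'+w$ are equal, so this is an average of $2^{\ell-1}$ independent variables in $[-1,1]$. Let $t>0$ satisfy $t^2=8n^22^{-\ell}$. By Hoeffding's inequality \cite{Hoe}, each of these $2d+1$ quantities differs from its mean by more than $t$ with probability at most
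\[ 2\exp(-2^{\ell-1}t^2/2)=2e^{-2n^2}. \]
Since $2(2d+1)e^{-2n^2}<1$, we can fix $g$ such that all of them are within $t$ of their means.

For this $g$, the eigenvalue bounds give $\|P-\bar P\|_{2\to2}\leq t$. Because $\EE\,\hat g(x)=0$, the entries of $dP$ lie between $0$ and $dt^2=8n^22^n$. The entries of $d\bar P$ lie between $0$ and $\sum_u\kappa(u)\leq2^n$. Hence $\|P-\bar P\|_{1\to\infty}\leq8n^22^n$. Riesz-Thorin interpolation, with weight $2\epsilon/(1+\epsilon)$ on the $2\to2$ bound, yields
\[ \|P-\bar P\|_{p\to p'}\leq\big(8n^22^{-\ell}\big)^{\frac{\epsilon}{1+\epsilon}}\big(8n^22^{n}\big)^{\frac{1-\epsilon}{1+\epsilon}}
=\big(8n^2\,2^{\,n-\epsilon n^2}\big)^{\frac1{1+\epsilon}} . \]
As $8n^2\leq2^{3n}$ and $\epsilon n\geq16$, the right side is at most $2^{-8n}\leq1/(2n)\leq\epsilon/2$. Together with Equation \eqref{eq:mean} and Lemma \ref{lem:center}, this shows that the pair is $\epsilon$-hypercontractive.

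Finally, $\EE\,\beta\geq\theta^2\geq\epsilon^{16}$, while $t\leq2^{2n-n^2/2}\leq n^{-4}\leq\epsilon^{17}$. Thus $\beta\geq\epsilon^{16}-\epsilon^{17}\geq\epsilon^{17}$.
\end{proof}

\subsection{A State with Little Coherence in Either Basis}
\begin{proof}[Proof of Theorem \ref{thm:block}]
Take $g$ from Proposition \ref{prop:overlap}. Let $B$ have basis $\ket1,\dots,\ket n$, and define
\[ \ket{\psi_z}=\frac1{\sqrt n}\sum_{i=1}^n\ket{z+e_i}\otimes\ket i,\qquad
\rho=\frac1{\beta d}\sum_{z\text{ padded}}\ketbra{\psi_z}. \]
The vectors $\ket{\psi_z}$ for $z\in\Gamma$ are orthonormal, and each has marginal $\id/n$ on $B$. Hence $H(\rho)=\ln(\beta d)$ and $\E(\rho)=\id/(dn)$, so that
\[ R(\rho)=\ln(n/\beta)\geq\ln n . \]

The translation $X^v:\ket z\mapsto\ket{z+v}$ has eigenvalue $(-1)^{x\cdot v}$ on $\ket{x_S}$. The pinching $\E_S$ is therefore the average of the conjugations by $X^v$ over $v\in\Gamma$. Since $X^v\ket{\psi_z}=\ket{\psi_{z+v}}$,
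\[ \E_S(\rho)=\frac1d\sum_{z\in\Gamma}\ketbra{\psi_z}. \]
It follows that $D(\rho\|\E_S(\rho))=D_{\max}(\rho\|\E_S(\rho))=\ln(1/\beta)$.

If $z$ is padded, then $G\ket{\psi_z}=\pm\ket{\psi_z}$. Hence $G\rho G=\rho$, and
\[ \E_T(\rho)=G\,\E_S(G\rho G)\,G=G\,\E_S(\rho)\,G . \]
By unitary invariance, both divergences of $\rho$ to $\E_T(\rho)$ also equal $\ln(1/\beta)$. We conclude that
\[ C(\rho)=C_{\max}(\rho)=2\ln(1/\beta)\leq34\ln(1/\epsilon). \qedhere \]
\end{proof}

\begin{rem}
Given the outcome $x$ of the $S$ measurement, the memory is in the state $n^{-1/2}\sum_i(-1)^{x_i}\ket i$. This ensemble has Holevo information $\ln n$. Measuring $B$, however, cannot increase $C$, and Lemma \ref{lem:RS} applies separately to each of its outcomes. Any measurement of $B$ therefore lowers $R$ to at most $68\ln(1/\epsilon)$. The correlations responsible for the failure of CSQF are locked, in the sense of \cite{DHLST}.
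\end{rem}

\section{Applications}\label{sec:app}
\subsection{Optimal Uncertainty Relations}
We first extend the example to any number of qubits.

\begin{lemma}\label{lem:power}
Let $0<\epsilon\leq1/2$, let $n\geq\epsilon^{-5}$ and $N\geq 1$ be integers, and let $J=\lfloor N/n^2\rfloor$. There are an $\epsilon$-hypercontractive pair on $N$ qubits and a density $\rho$ with memory such that $R(\rho)\geq J\ln n$ and $C(\rho)\leq34J\ln(1/\epsilon)$.
\end{lemma}
\begin{proof}
Take $J$ copies of the pair and the density from Theorem \ref{thm:block}. On each remaining qubit, take a mutually unbiased pair and the state $\id/2$. The product pair is $\epsilon$-hypercontractive by Remark \ref{rem:tensor}. Both $R$ and $C$ are additive over tensor products and vanish on the remaining qubits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
It suffices to find $\rho$ with $R(\rho)\geq r$ and $C(\rho)/R(\rho)\leq90/h(r)$. Indeed, we may then add a flag to the memory and pass to
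\[ t\,\rho\otimes\ketbra0+(1-t)\,\E(\rho)\otimes\ketbra1, \]
which multiplies both $R$ and $C$ by $t=r/R(\rho)$.

Let $x=N/\max\{r,1\}$ and $n=\lfloor\sqrt x\rfloor$, so that $h(r)=1+\log_{1/\epsilon}(2x)$. If $n<\epsilon^{-5}$, then $2x\leq8\epsilon^{-10}$ and $h(r)\leq14$. A mutually unbiased pair with a maximally entangled state has $R=C=2\ln d$, which suffices.

If $n\geq\epsilon^{-5}$, we apply Lemma \ref{lem:power}. Since $n^2\leq N$, we have $J\geq N/(2n^2)$. As $\ln n>2$, it follows that $R(\rho)\geq N/n^2\geq r$. Let $\lambda=\log_{1/\epsilon}n\geq5$. From $2x\leq4n^2$ we get $h(r)\leq3+2\lambda\leq2.6\lambda$. Hence $C(\rho)/R(\rho)\leq34/\lambda\leq90/h(r)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
The maximum of $h$ is $h(1)=1+\log_{1/\epsilon}(2N)$, so part 1 follows from Theorem \ref{thm:main}. The upper bound in part 2 follows from Equation \eqref{eq:weak} with $k=\lfloor\alpha\rfloor-1$. For the lower bound, apply Lemma \ref{lem:power} with $n=\lceil\epsilon^{-36\alpha}\rceil\leq\epsilon^{-37\alpha}$. Then
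\[ R(\rho)-\alpha C(\rho)\geq2\alpha J\ln(1/\epsilon)\geq J\geq\lfloor\epsilon^{74\alpha}N\rfloor . \qedhere \]
\end{proof}

For comparison, we check that the minimum overlap alone cannot give a better order than that of \cite[Section IV\,A]{LaR}.

\begin{exam}[Minimum Overlap]\label{ex:min}
Let $j\geq2$ and $m=4^j$, and let $d\geq m$ be a power of two. Let $O$ be the $j$th tensor power of the $4\times4$ matrix with $-1/2$ on the diagonal and $1/2$ elsewhere. It is orthogonal, has entries $\pm m^{-1/2}$, and fixes the uniform unit vector $\ket u$. Let $F$ be the orthogonal Walsh matrix of order $d/m$. Then
\[ U=\ketbra u\otimes\id+i\,(O-\ketbra u)\otimes F \]
is unitary. Take the standard basis and the columns of $U$. The imaginary parts of the entries show that $d\,|U_{xy}|^2\geq(1-m^{-1/2})^2$, so this pair has $\zeta\leq\zeta_0:=2^{1-j}$. The vector $\ket u\otimes\ket0$ is fixed by $U$, so it is uniform on $m$ outcomes in each basis. It has $R=\ln d$ and $C=2\ln m$. Any SQF constant for this pair is therefore at least $\ln d/(4\ln(2/\zeta_0))$.
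\end{exam}

\subsection{Infinite Dimensions}
In a factor with a tracial state, we define $C$ and $R$ by the relative entropies in Equation \eqref{eq:CR}. The maps $\E_S$, $\E_T$, and $\E$ are now the trace-preserving conditional expectations onto the two subalgebras and onto the scalars.

\begin{proof}[Proof of Corollary \ref{cor:inf}]
Take the infinite tensor product, with respect to the normalized traces, of the matrix algebras in Theorem \ref{thm:block} over all integers $n\geq\epsilon^{-5}$. This is the hyperfinite $\mathrm{II}_1$ factor. The tensor products of the $S$-diagonal algebras and of the $T$-diagonal algebras are maximal abelian in it.

Let $\mathcal F_j$ be the conditional expectation onto the first $j$ tensor factors. It commutes with $\E_S$ and $\E_T$. For a normal state $\omega$, Remark \ref{rem:tensor}, Lemma \ref{lem:RS}, and data processing give
\[ (1-\epsilon)R(\mathcal F_j(\omega))\leq C(\mathcal F_j(\omega))\leq C(\omega). \]
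As $j\to\infty$, $\mathcal F_j(\omega)\to\omega$ in $L_1$. Lower semicontinuity of relative entropy gives $(1-\epsilon)R(\omega)\leq C(\omega)$.

With memory, place the density of Theorem \ref{thm:block} on the factor indexed by $n$ and the trace on all others. Then $C\leq34\ln(1/\epsilon)$ for every $n$, while $R\geq\ln n$ is unbounded.
\end{proof}

\section{Conclusions and Outlook}\label{sec:conc}
Without memory, iterating conditional expectations can overestimate the quasi-factorization constant of two bases by an unbounded factor. Theorem \ref{thm:main} shows that with memory, the same iteration is optimal for hypercontractive pairs in the worst case, up to absolute factors. A dimension-free CSQF constant therefore requires an assumption beyond hypercontractivity of the overlaps. We have not optimized the numerical constants.

The main question left open is whether Theorem \ref{thm:max} holds, up to constants, with $C$ in place of $C_{\max}$. Among all pairs of bases with $2$-SQF, the worst CSQF constant has order at least $\ln\ln d$ by Corollary \ref{cor:const}, and at most $\ln d$ by the spectral bounds of \cite{GR,GJLL}. We do not know its true order. It is also essential to our construction that the two measurements do not commute. It thus does not decide whether a quantum memory can cost an unbounded factor for two partitions of a classical probability space.

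\end{document}
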